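# ANDERSON ACCELERATION AT SINGULAR FIXED POINTS OF ARBITRARY CORANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Jacobian of a fixed point map has the eigenvalue one, Picard iteration and EDIIS can need a power of $1/\tau$ steps to reach accuracy $\tau$. We prove that, locally, $O(\log^2(1/\tau))$ steps suffice for Anderson acceleration with a sufficiently large fixed depth, a suitable coefficient bound, and a sufficiently tight restart test. The null space may have any dimension and any norm may be used. We assume that the map is $C^2$, that the remaining modes are stable, and that the reduced equation is flat, dissipative, and of uniform order. Flatness can be dropped if Picard steps are interleaved and the initial error lies in a cone. We also construct a map in this class, with an infinite dimensional null space, for which every method that moves in the span of the computed residuals needs $\Omega(\log^2(1/\tau))$ evaluations.

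**Key words.** nonlinear equations, Anderson acceleration, EDIIS, singular problems, lower bounds

**AMS subject classifications.** 65H10, 65B99, 65J15

## 1. Introduction.

This paper determines, for a class of singular problems, how fast Anderson acceleration [1] can solve

$$u=G(u). \tag{1.1}$$

We call a solution $u^*$ singular if $I-G'(u^*)$ has a null space. The dimension of that space is the corank. No norm makes $G$ a contraction near such a point.

We first review the existing theory and state the algorithm. Section 2 proves the upper bounds and section 3 the matching lower bound. Section 4 verifies the assumptions for several problems, including convex minimization with quartic growth.

Throughout, $X$ is a real Banach space, $F(u)=G(u)-u$, $F_k=F(u_k)$, and $e_k=u_k-u^*$. Anderson acceleration of depth $m$ sets

$$u_{k+1}=\sum_{j\in I_k}\alpha_j^kG(u_j), \tag{1.2}$$

where $I_k$ contains $k$ and at most $m$ preceding indices. The coefficients sum to one and minimize $\|\sum_j\alpha_j^kF_j\|$. The EDIIS algorithm [13], in the form analyzed by Chen and Kelley [4], also requires $\alpha_j^k\ge0$.

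### 1.1. Convergence theory.

Toth and Kelley [19] proved local r-linear convergence for smooth contractions when the coefficients stay bounded. Chen and Kelley [4] showed that the r-factor is at most the contractivity constant, and that EDIIS converges globally for contractions on convex sets. They noted that these results leave two observations unexplained. Anderson acceleration with little storage is often much faster than Picard iteration, and it works on maps that are not contractions, such as the singular Chandrasekhar H-equation.

Later one-step estimates [9, 16] express the improvement through the optimization gain observed during the run. Lerman and Zhang [14] characterize when a finite window beats the contractivity constant of an affine map. Quartz, Liu, and De Sterck [17] find the sharp constant for global convergence at depth one. Both papers assume a contraction. Safeguarded variants converge for nonexpansive maps [20], but that result gives no rate. Linear convergence at singular points is known for methods that use Jacobian information [18, 8], and Dallas and Pollock [6] study Anderson acceleration of Newton's method there.

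The closest results concern gradient methods. Davis, Drusvyatskiy, and Jiang [7] obtain $O(\log^2(1/\tau))$ complexity under quartic growth by alternating gradient steps with Polyak steps, which use function values and the optimal value. Kelner et al. [12] give upper and lower bounds, logarithmic in the separation of scales, for strongly convex objectives with several scales. Alternating damping steps with a long extrapolation is also the idea behind projective integration [11]. Here there is no objective function, the Jacobian need not be symmetric, and the step lengths come from the Anderson optimization problem.

### 1.2. The algorithm.

Nonnegative coefficients may give no acceleration at a singular point. For $G(u)=u-u^3$ and small $u_0>0$, the Picard residuals have one sign and decrease in size. Hence EDIIS of any depth reproduces Picard iteration, whose error is of order $k^{-1/2}$.

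We allow a bounded amount of negative weight and add a restart test.

> **Algorithm 1.1.** `restarted_anderson`$(u_0,G,m,\gamma,\eta)$
>
> Set $i=0$. For $k=0,1,\dots$:
>
> 1. Compute $F_k$. Stop if $F_k=0$.
> 2. If $\|F_k-F_i\|>\eta\|F_i\|$, set $i=k$.
> 3. With $I_k=\{\max(i,k-m),\dots,k\}$, minimize $\|\sum_{j\in I_k}\alpha_j^kF_j\|$ subject to
> $$\sum_{j\in I_k}\alpha_j^k=1,\qquad \sum_{j\in I_k,\ j<k}|\alpha_j^k|\le\gamma. \tag{1.3}$$
> 4. Define $u_{k+1}$ by (1.2).

Any minimizer may be used. Each iteration evaluates $G$ once. We call the iterations between two restarts a *cycle*.

Coefficient bounds [19, 2, 14] and adaptive restarts [5] are standard devices, although our restart test differs from the one in [5]. The analysis compares the minimizer with the feasible combination $(1+\gamma)F_k-\gamma F_{k-m}$. The corresponding polynomial appears in the constrained Chebyshev problem of [2].

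## 2. Convergence results.

### 2.1. Assumptions and main theorem.

We translate so that $u^*=0$ and put $M=G'(0)$. The first assumption uses the Lyapunov–Schmidt reduction of (1.1).

**Assumption 2.1.** *There are constants $K\ge1$, $q,\kappa\in(0,1)$, $p\ge2$, $\sigma,r>0$, and $\epsilon_0\ge0$ with the following properties.*

*(i) $G$ is $C^2$ and $\|G''\|\le K$ on the ball of radius $2r$. There is a projector $P$ that commutes with $M$ such that, with $Q=I-P$,*

$$\|P\|\le K,\qquad \|M^kQ\|\le Kq^k\quad(k\ge0).$$

*Let $N=PX$ and $Y=QX$. The implicit function theorem gives a $C^2$ map $h$ from a neighborhood of $0$ in $N$ to $Y$ with $QF(x+h(x))=0$, $h(0)=0$, and $h'(0)=0$. We take $r$ so small that $h(x)$ is defined and $\|h(x)\|\le\|x\|$ for $\|x\|\le r$. Set*

$$f(x)=F(x+h(x))\in N,\qquad \epsilon(x)=\epsilon_0+\|x\|^{p-1}.$$

*(ii) For $x\in N$ with $0<\|x\|\le r$,*

$$\|f'(x)\|\le K\epsilon(x),\qquad \|f''(x)\|\le \frac{K\epsilon(x)}{\|x\|},\qquad \|f(x)\|\ge \frac{\epsilon(x)\|x\|}{K}, \tag{2.1}$$

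$$\Big\|f(x)+\frac{\sigma}{\epsilon(x)}f'(x)f(x)\Big\|\le(1-\kappa)\|f(x)\|. \tag{2.2}$$

If $\epsilon_0=0$, then $N$ is the null space of $I-M$, and (2.1) says that the reduced map $f$ has order $p$ in every direction. Small $\epsilon_0>0$ describes a nearly singular problem.

The dissipativity condition (2.2) says that the reduced residual decreases along the Picard direction. In a Hilbert space, given (2.1), it follows from

$$\langle f'(x)f(x),f(x)\rangle\le-\kappa_0\,\epsilon(x)\|f(x)\|^2,\qquad\kappa_0>0, \tag{2.3}$$

by taking $\sigma$ small. We do not require $P$ to be orthogonal or $\|M\|\le1$.

**Assumption 2.2 (flatness).** *For $x\in N$ with $0<\|x\|\le r$,*

$$\|h'(x)\|\le K\epsilon(x),\qquad \|h''(x)\|\le K\epsilon(x)/\|x\|.$$

For $\gamma>1/m$, let $\lambda>1$ be the solution of

$$\gamma(\lambda^{-1}+\dots+\lambda^{-m})=1.$$

We require

$$\gamma>1/m,\qquad q\,\lambda^{p+1}\big(1+\gamma+\gamma\lambda^{(p+1)m}\big)<1. \tag{2.4}$$

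As $\gamma\downarrow1/m$, the left side of the second inequality tends to $q(1+2/m)$. So (2.4) holds on a nonempty interval of $\gamma$ whenever $m>2q/(1-q)$. This depth does not depend on the dimension of $N$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 and condition (2.4) hold. There are $\eta_0,C>0$ such that for each $\eta\in(0,\eta_0]$ there are $\epsilon_*,\delta>0$ with the following property. If $\epsilon_0\le\epsilon_*$ and $\|e_0\|\le\delta$, then Algorithm 1.1 converges to $u^*$, and for every $\tau\in(0,1/2)$,*

$$\|F_k\|\le\tau\quad\text{for all}\quad k\ge\frac C\eta\,\log\frac1\tau\,\log\frac1{\epsilon_0+\tau}. \tag{2.5}$$

*The constants $\eta_0$ and $C$ depend only on $K,q,\kappa,p,\sigma,m,\gamma$. The constant $\epsilon_*$ also depends on $\eta$, and $\delta$ also depends on $\eta$ and $r$.*

Estimate (2.7) below gives $\|e_k\|\le C\|F_k\|^{1/p}$. At a singular point, therefore,

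$$\|e_k\|=O\big(\exp(-c\sqrt{\eta k})\big)$$

for some $c>0$. For $\epsilon_0>0$ the convergence is r-linear, with r-factor at most $\exp(-c\eta/\log(1/\epsilon_0))$.

### 2.2. Preliminary estimates.

We write $C$ and $c$ for positive constants that depend only on $K,q,\kappa,p,\sigma,m,\gamma$. The constants in $O(\cdot)$ have the same dependence. In particular, none depends on $\eta$.

On $Y$ we use the equivalent norm $|y|=\sup_{k\ge0}q^{-k}\|M^ky\|$, for which $|My|\le q|y|$. Write points near $0$ as

$$u=x+h(x)+v,\qquad x=Pu,\quad v\in Y.$$

Integrating $F'$ from $x+h(x)$ to $u$ gives

$$F(u)=f(x)+(M-I)v+O(\|u\|\,|v|). \tag{2.6}$$

Define $\Phi(u)=\|f(x)\|+|v|$. Since $M-I$ is invertible on $Y$, (2.1) and (2.6) imply

$$c\Phi(u)\le\|F(u)\|\le C\Phi(u),\qquad \|u\|\le C\Phi(u)^{1/p}. \tag{2.7}$$

The coordinates $(x^+,v^+)$ of $G(u)$ satisfy

$$x^+=x+f(x)+O(\|u\|\,|v|),\qquad v^+=Mv-\big(h(x^+)-h(x)\big)+O(\|u\|\,|v|). \tag{2.8}$$

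When $\epsilon_0=0$, these formulas show that Picard iteration is slow. Near $0$ it preserves the inequality $|v|\le\|x\|^p$, and then $\|x^+\|\ge\|x\|-C\|x\|^p$. So from such a point, with $x\ne0$, it converges no faster than $k^{-1/(p-1)}$.

The next lemma uses only the constraint on the coefficients.

**Lemma 2.4.** *Let $I_k=\{\max(0,k-m),\dots,k\}$ and let the coefficients satisfy (1.3).*

*(a) If $z_0=0$ and $z_{k+1}=\sum_j\alpha_j^kz_j+b_k$ in a normed space, then*

$$\|z_k\|\le\frac1{\lambda-1}\sum_{i<k}\lambda^{k-i}\|b_i\|.$$

*(b) Let $q_1>0$ and $\vartheta\in(0,1)$ satisfy $q_1(1+\gamma+\gamma\vartheta^{-m})\le\vartheta$. If $y_k\ge0$ and $y_{k+1}\le q_1\sum_j|\alpha_j^k|y_j+b_k$, with $b_k\ge0$ nondecreasing, then*

$$y_k\le\vartheta^ky_0+b_k/(1-\vartheta).$$

*Proof.* For (a), let $d_k=\|z_k-z_{k-1}\|$, with $d_k=0$ for $k\le0$. By (1.3),

$$d_{k+1}\le\gamma(d_k+\dots+d_{k-m+1})+\|b_k\|.$$

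Induction and the definition of $\lambda$ give $d_k\le\sum_{i<k}\lambda^{k-1-i}\|b_i\|$. Summing over $k$ proves (a).

Part (b) follows by induction from

$$q_1\sum_j|\alpha_j^k|\vartheta^j\le\vartheta^{k+1},\qquad q_1\sum_j|\alpha_j^k|\le\vartheta.\qquad∎$$

### 2.3. Proof of Theorem 2.3.

Inside a cycle, the slow coordinate $x$ stays close to a single line. The optimization problem forces the distance traveled along that line to grow geometrically, and the restart then renews the line.

By (2.4) and continuity, we can fix $q_1>q$ and $\vartheta<\lambda^{-(p+1)}$ as in Lemma 2.4(b). We also fix $\mu\in(1,\lambda)$ so close to $\lambda$ that

$$\frac{\log\lambda}{\log\mu}-1<\frac1{p-1}-\frac1{p+1}. \tag{2.9}$$

Because $1<\mu<\lambda$, we have $\gamma(\mu^{-1}+\dots+\mu^{-m})>1$. Equivalently,

$$1+\gamma-\gamma\mu^{-m}>\mu. \tag{2.10}$$

Consider one cycle and renumber so that it starts at $u_0$, with $F_0\ne0$. Let $\ell$ be the first index with $\|F_\ell-F_0\|>\eta\|F_0\|$. Let $(x_k,v_k)$ be the coordinates of $u_k$, and set

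$$a=\|x_0\|,\quad\epsilon=\epsilon(x_0),\quad f_0=f(x_0),\quad A=f'(x_0),\quad\rho=\|f_0\|,\quad V=|v_0|.$$

By (2.1), $\rho$ is comparable to $\epsilon a$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\epsilon_0+\|u_0\|\to0$. We choose $\eta$ small first, and then $\epsilon_0+\|u_0\|$ small.

We will prove

$$\Phi(u_\ell)\le(1-c\eta)\Phi(u_0),\qquad \ell\le C\log\frac1{\epsilon_0+\Phi(u_0)}. \tag{2.11}$$

**Step 1, the case $V\ge\rho$.** The first step of a cycle is $u_1=G(u_0)$, so

$$F_1-F_0=(M-I)F_0+o(V).$$

By (2.6), the $Y$-component of this vector is $(M-I)^2v_0+o(V)$. Its norm is at least $cV\ge c\|F_0\|$, so $\ell=1$ for small $\eta$.

Both $f'$ and $h'$ are $o(1)$, so (2.8) gives

$$\|f(x_1)\|\le\rho+o(V),\qquad |v_1|\le(q+o(1))V.$$

This proves (2.11) in this case. From now on $V<\rho$.

**Step 2, expansions within the cycle.** Put $b=\epsilon^{1/(p-1)}$, so that $a\le b$ and $\epsilon\le b$. Define $t_k$ and $T_k$ by

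$$t_0=0,\qquad t_{k+1}=\sum_j\alpha_j^kt_j+\epsilon,\qquad x_k=x_0+\frac{t_k}\epsilon f_0+T_k,$$

and let

$$H_k=\max_{i\le k}\big(|t_i|+\|x_i-x_0\|/a\big).$$

Let $v^\circ\in Y$ solve $(M-I)v^\circ=h'(x_0)f_0$, and put $F^\circ=f_0+h'(x_0)f_0$. Flatness implies that $v^\circ$ and $F^\circ-f_0$ are $O(\epsilon\rho)$. Write $\tilde v=v-v^\circ$.

Suppose that $\|x-x_0\|\le Ha$ with $H\le1/4$, and that $|v|\le2\rho$. Then $\|u\|=O(a)$ and $\epsilon(x)$ is comparable to $\epsilon$. Taylor's theorem, (2.1), (2.6), and (2.8) give

$$F(u)=F^\circ+A(x-x_0)+O(\rho H^2+|\tilde v|+b\epsilon\rho), \tag{2.12}$$

$$x^+-x=f_0+O(\rho(H+a)). \tag{2.13}$$

By flatness and (2.13),

$$h(x^+)-h(x)=h'(x_0)f_0+O(\epsilon\rho(H+b)).$$

Insert this in (2.8) and use $\epsilon H\le H^2+\epsilon^2$. We obtain

$$|v^+-v^\circ|\le q_1|\tilde v|+C\rho(H^2+b\epsilon). \tag{2.14}$$

The update (1.2) has coordinates

$$x_{k+1}=\sum_j\alpha_j^kx_j^+,\qquad v_{k+1}=\sum_j\alpha_j^kv_j^++\Big[\sum_j\alpha_j^kh(x_j^+)-h(x_{k+1})\Big].$$

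Expand $h$ about $x_0$. The constant and linear terms in the bracket cancel, and flatness bounds the remainder by $C\rho(H_k^2+\epsilon^2)$.

Fix a small constant $\delta_1$, independent of $\eta$. As long as $k\le\ell$ and $H_k\le\delta_1$, induction with (2.14) and Lemma 2.4(b) gives

$$|\tilde v_k|\le\vartheta^k|\tilde v_0|+C\rho(H_k^2+b\epsilon). \tag{2.15}$$

For small $\delta_1$ this implies $|v_k|\le2\rho$, which closes the induction.

In the same range, (2.13) gives

$$H_{k+1}\le C(H_k+\epsilon)\quad(k<\ell). \tag{2.16}$$

Lemma 2.4(a), applied to $t_k$ and to $x_k-x_0$, gives

$$H_k\le C\epsilon\lambda^k. \tag{2.17}$$

The vectors $T_k$ satisfy the recurrence of Lemma 2.4(a) with forcing $\sum_j\alpha_j^k(x_j^+-x_j-f_0)$. By (2.13) and (2.17), this forcing is $O(\rho b\lambda^k)$. Hence

$$\|T_k\|\le C\rho\,b\,k\lambda^k. \tag{2.18}$$

**Step 3, reduction to one variable.** Set

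$$n_1=\Big\lceil\frac{\log(1/\epsilon)}{(p+1)\log\lambda}\Big\rceil,\qquad n_2=n_1+1+\Big\lceil\frac{\log(1/\epsilon)}{\log\mu}\Big\rceil.$$

Since $p\ge2$, (2.16) and (2.17) show by induction that

$$H_k\le C\epsilon^{2/3}=o(\sqrt\epsilon)\qquad\text{for }k\le\min(\ell,n_1). \tag{2.19}$$

The choice of $\vartheta$ gives $\vartheta^{n_1-m}=o(\epsilon)$. By (2.9),

$$b\,k\lambda^k=o(1)\,\mu^{k-n_1}\qquad(n_1\le k\le n_2). \tag{2.20}$$

Suppose $n_1\le k\le\min(\ell,n_2)$ and $H_k\le\delta_1$. Combining (2.12), (2.15), (2.18), and (2.20), we find that for $n_1-m\le j\le k$,

$$F_j=F^\circ+\frac{t_j}\epsilon Af_0+O(\rho E_k),\qquad E_k=H_k^2+o(\epsilon)\mu^{k-n_1}. \tag{2.21}$$

Consider the function

$$\varphi(t)=\rho^{-1}\|F^\circ+(t/\epsilon)Af_0\|.$$

It is convex and $K$-Lipschitz. Also $\varphi(0)=1+O(\epsilon)$, and $\varphi(\sigma)\le1-\kappa+O(\epsilon)$ by (2.2).

Let $t_*=\min(\sigma/2,\kappa/(4K))$. For $-t_*\le t<t'\le t_*$, convexity gives

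$$\frac{\varphi(t')-\varphi(t)}{t'-t}\le\frac{\varphi(\sigma)-\varphi(t')}{\sigma-t'}\le-\frac\kappa{4\sigma}. \tag{2.22}$$

We take $(1+2\gamma)\delta_1\le t_*$, so that every feasible combination of the $t_j$ lies in $[-t_*,t_*]$.

Let $k<\ell$ and $j\in I_k$. The combination $(1+\gamma)F_k-\gamma F_j$ is feasible. Optimality and (2.21) therefore imply

$$\varphi\Big(\sum_i\alpha_i^kt_i\Big)\le\varphi\big(t_k+\gamma(t_k-t_j)\big)+CE_k.$$

With (2.22) and the definition of $t_{k+1}$, this becomes

$$t_{k+1}\ge t_k+\gamma(t_k-t_j)+\epsilon-CE_k. \tag{2.23}$$

**Step 4, geometric growth.** Suppose $\ell>n_1$, and let $Z_k=t_k-t_{n_1}$. We claim that there is a constant $C_1$, independent of $\eta$, such that for $n_1\le k<\ell$,

$$H_k\le C_1\eta\quad\text{if }k\le n_2,\qquad Z_{k+1}\ge\mu Z_k+\epsilon/2\quad\text{if }k<n_2. \tag{2.24}$$

Let $n_1\le k\le\min(\ell,n_2)$, and assume the claim for the indices below $k$. By (2.16) or (2.19), $H_k\le\delta_1$ when $\eta$ is small. The sequence $Z_{n_1}=0,\dots,Z_k$ is increasing, and

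$$\epsilon\mu^{k-n_1}\le2\mu(Z_k+\epsilon).$$

Thus (2.18)–(2.20) yield

$$\max_{i\le k}\frac{\|T_i\|}a=o(1)(Z_k+\epsilon),\qquad H_k\le CZ_k+o(\sqrt\epsilon), \tag{2.25}$$

and consequently

$$E_k\le CZ_k^2+o(1)(Z_k+\epsilon). \tag{2.26}$$

Now let $k<\ell$. No restart has occurred, so

$$\|F_k-F_{n_1}\|\le2\eta\|F_0\|\le C\eta\rho.$$

Condition (2.2) implies $\|Af_0\|\ge\kappa\epsilon\rho/\sigma$. So (2.21) and (2.26) give

$$Z_k\le C\eta+CZ_k^2+o(1).$$

Since $Z_k\le2\delta_1$, the quadratic term can be absorbed when $\delta_1$ is small. Hence $Z_k\le C\eta$, with a constant that does not depend on $C_1$. By (2.25), the first assertion in (2.24) holds for a suitable $C_1$.

For the second assertion, take $j=\max(k-m,n_1)$ in (2.23). The induction hypothesis gives $Z_j\le\mu^{-m}Z_k$, so

$$Z_{k+1}\ge\big(1+\gamma-\gamma\mu^{-m}-C\eta-o(1)\big)Z_k+(1-o(1))\epsilon.$$

By (2.10), the right side is at least $\mu Z_k+\epsilon/2$ for small $\eta$. This proves (2.24).

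If $\ell>n_2$, then (2.24) gives both

$$Z_{n_2}\ge\frac\epsilon2\mu^{n_2-n_1-1}\ge\frac12\qquad\text{and}\qquad Z_{n_2}\le2C_1\eta,$$

which is impossible for small $\eta$. Hence $\ell\le n_2\le C\log(1/\epsilon)$.

Finally, $\epsilon\ge\epsilon_0$ and $\Phi(u_0)\le2\rho\le C\epsilon$. This proves the bound on $\ell$ in (2.11).

**Step 5, the decrease over a cycle.** Put $Z=Z_\ell$ if $\ell>n_1$, and $Z=0$ otherwise. By (2.16), (2.19), (2.24), and (2.25),

$$0\le Z\le C\eta,\qquad H_\ell\le CZ+o(1),\qquad x_\ell=x_0+\frac Z\epsilon f_0+o(a).$$

Taylor's theorem, (2.2), and convexity of the norm give

$$\|f(x_\ell)\|\le\rho\Big(1-\frac\kappa\sigma Z+CZ^2+o(1)\Big).$$

From (2.15),

$$|v_\ell|\le\vartheta V+C\rho Z^2+o(\rho).$$

Adding these estimates and taking $\eta$ small, we obtain

$$\Phi(u_\ell)\le\Phi(u_0)-c(\rho Z+V)+o(\rho).$$

On the other hand, the restart test and (2.6) give

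$$\eta\|F_0\|<\|F_\ell-F_0\|\le C(\rho Z+V)+o(\rho).$$

So $\rho Z+V\ge c\eta\Phi(u_0)$. This completes the proof of (2.11).

**Step 6, counting the iterations.** Every iterate in a cycle has norm at most $C$ times the norm of the first one. By (2.7) and (2.11), all iterates remain in the neighborhood where the preceding estimates hold, provided $\delta$ is small.

At most $C\eta^{-1}\log(1/\tau)$ cycles start with $\Phi>c\tau$. Each of them has length at most $C\log(1/(\epsilon_0+\tau))$. In all later cycles, the restart test and (2.7) keep the residual below $\tau$. This proves (2.5), and convergence follows from (2.7). ∎

### 2.4. Singular points that are not flat.

If the graph of $h$ is more curved than Assumption 2.2 allows, a long step along its tangent creates a large transverse residual. Picard steps remove that residual. The next algorithm is a damped form of the alternating Anderson–Picard method [10], with a growing period.

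> **Algorithm 2.1.** Given $z$, repeat:
>
> 1. Set $\nu=\lceil L\log(1/\|F(z)\|)\rceil$ and $u_0=z$. Compute $u_{i+1}=G(u_i)$ for $0\le i\le\nu+1$.
> 2. Choose $\beta\in\mathbb R$ to minimize $\|F_{\nu+1}+\beta(F_{\nu+1}-F_\nu)\|$.
> 3. Replace $z$ by $u_{\nu+2}+\eta\beta F_{\nu+1}$.

With $\eta=1$, steps 2 and 3 are an ordinary Anderson step of depth one.

**Theorem 2.5.** *Let Assumption 2.1 hold with $\epsilon_0=0$. Fix $L$ sufficiently large and $\eta>0$ sufficiently small. If the initial error is sufficiently small and satisfies $\|Qe_0\|\le\|Pe_0\|$, then the error at the $k$th point where Algorithm 2.1 evaluates $G$ is $O(\exp(-c\sqrt k))$ for some $c>0$.*

*Proof.* Consider one pass that starts with $\|Qz\|\le\|Pz\|$, and use the notation $a,\epsilon,f_0,A,\rho$ of section 2.3. Fix $q_1\in(q,1)$. We have $ca^p\le\|F(z)\|\le Ca$, so $\nu$ is comparable to $L\log(1/a)$. Without flatness, we still have $\|h'(x)\|\le C\|x\|$ and $\|h''(x)\|\le C$.

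While $\|x_i-x_0\|\le a/2$, (2.8) gives

$$|v_{i+1}|\le q_1|v_i|+Ca\rho,\qquad \|x_{i+1}-x_i\|\le C(\rho+a|v_i|).$$

It follows that $x_i-x_0=o(a)$ throughout step 1. For large $L$, it also follows that

$$|v_i|\le Ca\rho,\qquad F_i=f_0+o(\rho)\qquad(i\ge\nu/2).$$

In the coordinates $(x,v)$, the partial derivatives of $F$ are $f'(x)+O(|v|)$ and $M-I+O(a)$. Let $d_i=v_{i+1}-v_i$. For $i\ge\nu/2$ we obtain

$$F_{i+1}-F_i=Af_0+(M-I)d_i+O(a|d_i|)+o(\epsilon\rho). \tag{2.27}$$

Moreover,

$$d_i=QF_i-h'(x_i)PF_i+O(\rho^2).$$

Subtract this identity from the one for $d_{i+1}$. Using (2.27), $QAf_0=0$, and $\rho^2=o(\epsilon\rho)$, we find

$$|d_{i+1}|\le q_1|d_i|+o(\epsilon\rho).$$

For large $L$ this gives $d_\nu=o(\epsilon\rho)$, and hence $F_{\nu+1}-F_\nu=Af_0+o(\epsilon\rho)$.

Put $t=\epsilon\beta$ and $\varphi_0(t)=\rho^{-1}\|f_0+(t/\epsilon)Af_0\|$. The objective in step 2, divided by $\rho$, equals $\varphi_0(t)+o(1)(1+|t|)$.

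The function $\varphi_0$ is convex and $K$-Lipschitz, and it satisfies

$$\varphi_0(0)=1,\qquad\varphi_0(\sigma)\le1-\kappa,\qquad\varphi_0(t)\ge\frac\kappa\sigma|t|-1.$$

So every minimizer has $c\le t\le C$.

The new point $z^+$ therefore satisfies

$$Pz^+=x_0+\frac{\eta t}\epsilon f_0+o(a),\qquad Qz^+=o(a).$$

For small $\eta$, it lies in the cone, and

$$\|f(Pz^+)\|\le\big(1-c\eta+C\eta^2+o(1)\big)\rho.$$

Thus each pass reduces $\rho$ by a fixed factor. It costs $O(\log(1/\rho))$ evaluations, all at points of norm $O(\rho^{1/p})$. Summing over the passes proves the theorem. ∎

## 3. A lower bound.

Call $\{u_k\}$ a *span sequence* if

$$u_{k+1}\in u_0+\operatorname{span}\{F(u_0),\dots,F(u_k)\}\qquad(k\ge0).$$

Algorithms 1.1 and 2.1 generate span sequences. So does Anderson acceleration with any depth, damping, restarts, and coefficients. Unpreconditioned finite difference Newton–GMRES does too, if every evaluation point is listed.

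**Theorem 3.1.** *Let $p\ge3$ and $q\in(0,1)$. There is a map $G$ on a separable Hilbert space that satisfies Assumptions 2.1 and 2.2, with $\epsilon_0=0$ and $\|G'(u^*)\|=1$, and has the following property. There are points $u_0$ arbitrarily close to $u^*$ such that every span sequence starting at $u_0$ satisfies*

$$\|e_k\|\ge c\exp(-C\sqrt k)\qquad(k\ge0).$$

*Here $C$ depends only on $p$ and $q$, and $c>0$ also depends on $u_0$.*

The construction uses a shift chain, as in the classical lower bounds for gradient methods [15], and cutoff functions that hide coordinates, as in [3]. Each scale has its own slow direction, and a conserved quantity ties that direction to a chain of stable modes.

*Proof.* **Step 1, the map.** Let $X=N\oplus Y$, where $N$ has the orthonormal basis $\{s_i\}_{i\ge1}$ and $Y$ has the orthonormal basis $\{w_{i,l}\}_{i\ge1,\,l\ge0}$. Define isometries by

$$Sw_{i,l}=w_{i,l+1},\qquad Js_i=w_{i,0}.$$

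Let $R=4p$ and $\theta=1/(4R)$. Choose a smooth function $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $u=(x,y)$, put

$$\chi_i(u)=\chi\Big(\frac{\|x\|}{R\theta^i}\Big)\,\chi\Big(\frac{\|y\|}{\theta^{5i/4}}\Big),\qquad W(u)=\sum_{i\ge1}\theta^i(1-\chi_i(u))s_i,$$

$$g(u)=-\|x\|^{p-1}(x+W(u)),\qquad F(u)=\big(g(u),\ (qS-I)y+Jg(u)\big).$$

Then $G=I+F$ has the fixed point $u^*=0$.

**Step 2, the assumptions.** The derivatives of $\chi_i$ of order $l=1,2$ are $O(\theta^{-5li/4})$, and they vanish unless $\|x\|\le2R\theta^i$. So on the unit ball, the $C^2$ norm of $\|x\|^{p-1}\theta^i(1-\chi_i)$ is

$$O(\theta^i)+O(\theta^{i(p-2-1/2)})=O(\theta^{i/2}).$$

Each of these functions vanishes near $0$. Hence $g$ is $C^2$ with bounded second derivative on that ball, and $g'(0)=0$. Thus $M=I\oplus qS$, and Assumption 2.1(i) holds.

Suppose $x$ is small and $\|y\|\le\|x\|^2$. For each $i$, either the first factor of $\chi_i$ is zero or the second factor is one. So $g(x,y)=g(x,0)$. Since $g(x,0)=O(\|x\|^p)$, it follows that

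$$f(x)=g(x,0),\qquad h(x)=(I-qS)^{-1}Jf(x).$$

Let $W_0(x)=W(x,0)$. Only indices with $R\theta^i<\|x\|$ contribute to $W_0(x)$, and at most one contributes to its derivatives. Therefore

$$\|W_0(x)\|\le\frac{2\|x\|}R,\qquad\|W_0'(x)\|\le\frac2R,\qquad\|W_0''(x)\|\le\frac C{\|x\|}.$$

These bounds give (2.1) and Assumption 2.2. They also give, for every $z\in N$,

$$\langle f'(x)z,z\rangle\le-\Big(1-\frac{2p}R\Big)\|x\|^{p-1}\|z\|^2=-\frac12\|x\|^{p-1}\|z\|^2.$$

This implies (2.3), and hence (2.2).

**Step 3, a conserved quantity.** Take $i_0$ so large that $(1-q)\theta^{-i_0/8}\ge2$, and let

$$u_0=\Big(-\sum_{i\ge i_0}\theta^is_i,\ 0\Big).$$

These points approach $0$ as $i_0$ increases. Let $u_k=(x_k,y_k)$ be a span sequence.

For $i\ge i_0$, let $k_i$ be the first index with $\chi_i(u_{k_i})\ne0$, or $\infty$ if there is none. Call the coordinates along $s_i,w_{i,0},w_{i,1},\dots$ the $i$th block.

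If $\chi_i(u)=0$ and the $i$th block of $u-u_0$ vanishes, then the $i$th block of $F(u)$ vanishes. By induction, the $i$th block of $u_k-u_0$ is zero for $k\le k_i$.

After that, each evaluation extends the chain by at most one coordinate. So

$$\langle y_{k_i+n},w_{i,l}\rangle=0\qquad(l\ge n). \tag{3.1}$$

If the $i$th block of $y$ has finite support, then the sum $\sum_lq^{-l}\langle(qS-I)y,w_{i,l}\rangle$ telescopes to zero. Every computed residual therefore satisfies

$$\langle F_k,s_i\rangle=\sum_lq^{-l}\langle F_k,w_{i,l}\rangle.$$

This relation is linear, so it passes to $u_k-u_0$:

$$\langle x_k,s_i\rangle+\theta^i=\sum_lq^{-l}\langle y_k,w_{i,l}\rangle. \tag{3.2}$$

**Step 4, the cost of each scale.** Suppose $k=k_{i+1}$ is finite. Since $\chi_{i+1}(u_k)\ne0$,

$$\|x_k\|<2R\theta^{i+1}=\theta^i/2,\qquad \|y_k\|<2\theta^{5(i+1)/4}\le\theta^{5i/4}.$$

The left side of (3.2) then exceeds $\theta^i/2$. In particular, $n=k_{i+1}-k_i$ is positive. By (3.1) and (3.2),

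$$\frac{\theta^i}2\le\frac{q^{-n}}{1-q}\,\theta^{5i/4}.$$

The choice of $i_0$ gives $q^{-n}\ge\theta^{-i/8}$. Hence

$$k_{i+1}\ge k_i+c_1i,\qquad c_1=\frac{\log(1/\theta)}{8\log(1/q)},$$

and so $k_{i_0+l}\ge c_1l^2/2$ for all $l\ge0$.

Given $k$, let $i=i_0+\lfloor\sqrt{2k/c_1}\rfloor+1$. Then $k<k_i$, so $\chi_i(u_k)=0$. This forces $\|u_k\|\ge\theta^{5i/4}$, which is the claimed bound. ∎

For $p\ge3$, the exponent $1/2$ in Theorems 2.3 and 2.5 is therefore optimal over the class. In particular, no span method converges r-linearly on every problem in the class, even with unlimited storage. The example has infinite corank, and Theorem 3.1 does not exclude linear convergence at a fixed finite corank.

## 4. Examples.

In sections 4.1 and 4.2, $X=\mathbb R^n$ with the Euclidean norm.

### 4.1. Smooth singular and nearly singular maps.

Let $G$ be $C^p$ for an integer $p\ge3$. Suppose that $1$ is a semisimple eigenvalue of $M$ and that the other eigenvalues lie in the open unit disk. Let $P$ be the spectral projector for the eigenvalue $1$.

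Suppose also that $f(x)=f_p(x)+o(\|x\|^p)$, where $f_p$ is a homogeneous polynomial of degree $p$ with

$$\langle f_p'(x)f_p(x),f_p(x)\rangle<0\qquad(x\in N,\ x\ne0). \tag{4.1}$$

Since $f$ is $C^p$, Taylor's theorem and compactness of the unit sphere give (2.1) and (2.3) with $\epsilon_0=0$. So Theorem 2.5 applies.

If in addition $F(x)=O(\|x\|^p)$ for $x\in N$, then the equation $h(x)=QG(x+h(x))$ gives $h(x)=O(\|x\|^p)$. Since $h$ is $C^p$, Assumption 2.2 holds, and Theorem 2.3 applies. For $p=3$, this additional condition holds whenever $G$ is odd.

Next let $G$ be $C^2$ and satisfy Assumption 2.1(i), with

$$M|_N=I-\epsilon_0A_0,\qquad\|A_0\|\le K,\qquad\langle A_0x,x\rangle\ge\|x\|^2.$$

Then $f'(x)=-\epsilon_0A_0+O(\|x\|)$ and $h'(x)=O(\|x\|)$. Both assumptions hold with $p=2$, a larger $K$, and $r$ a small multiple of $\epsilon_0$.

For small $\epsilon_0$, Theorem 2.3 gives a local cost of $O(\log(1/\epsilon_0))$ iterations per digit, however many slow eigenvalues there are. Any contractivity constant of such a map is at least $1-K\epsilon_0$, so the estimate in [4] guarantees at best $O(1/\epsilon_0)$.

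### 4.2. Convex minimization with quartic growth.

**Corollary 4.1.** *Let $\psi$ be convex and $C^4$ near a minimizer $u^*$, and suppose that*

$$\psi(u)-\psi(u^*)\ge c\|u-u^*\|^4$$

*near $u^*$. Let $G(u)=u-s\nabla\psi(u)$, where $s>0$ and $s\|\nabla^2\psi(u^*)\|<2$. Then Assumptions 2.1 and 2.2 hold with $p=3$ and $\epsilon_0=0$. With parameters and an initial iterate as in Theorem 2.3, Algorithm 1.1 reaches $\|e_k\|\le\tau$ in $O(\log^2(1/\tau))$ gradient evaluations.*

*Proof.* Take $u^*=0$, and let $N$ be the null space of $\nabla^2\psi(0)$. The eigenvalues of the symmetric matrix $M$ on $N^\perp$ lie in $(-1,1)$.

For $x\in N$, the function $u\mapsto\nabla^2\psi(u)[x,x]$ is nonnegative and vanishes at $0$. Its gradient therefore vanishes there, which means $F''(0)[x,x]=0$. Hence $F(x)$ and $h(x)$ are $O(\|x\|^3)$ on $N$, and

$$f(x)=PF(x)+O(\|x\|^4)=-s\nabla\psi_4(x)+o(\|x\|^3).$$

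Here $\psi_4(x)=\lim_{t\to0}t^{-4}(\psi(tx)-\psi(0))$ is a convex quartic form on $N$, and it is positive away from $0$.

For $x\ne0$, put $g=\nabla\psi_4(x)$ and $B=\nabla^2\psi_4(x)$. Euler's identity gives

$$\langle g,x\rangle=4\psi_4(x)>0,\qquad Bx=3g.$$

If $\langle Bg,g\rangle=0$, then $Bg=0$ because $B$ is positive semidefinite. This would give $3\|g\|^2=\langle Bx,g\rangle=0$, a contradiction. So (4.1) holds, and section 4.1 applies. ∎

The complexity has the same order as in [7], but neither function values nor the optimal value are used. The results of [7] also allow nonconvex objectives and nonisolated minimizers, which Corollary 4.1 does not.

### 4.3. Folds and the H-equation.

Let $G$ be $C^2$ on $\mathbb R^n$, with any norm. Suppose that $1$ is a simple eigenvalue of $M$, with eigenvector $\phi$, and that the other eigenvalues lie in the open unit disk. At a fold, $PF''(0)[\phi,\phi]\ne0$.

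Then (2.1) and Assumption 2.2 hold with $p=2$ and $\epsilon_0=0$. Condition (2.2) holds only on the half-line $\Gamma\subset N$ where $f$ points toward $0$.

The proof of Theorem 2.3 uses (2.2) only at the first point of a cycle. So its conclusion holds for small initial errors in the set

$$\{u:\ x\in\Gamma,\ |v|\le\|x\|\},$$

provided that each cycle ends in this set. In Step 1 we have $x_1=x_0+O(a^2)$ and $|v_1|\le(q+o(1))a$. In the remaining case we have $\|x_\ell-x_0\|\le C\eta a$ and $|v_\ell|=O(a^2)$. The set is preserved in both cases.

This covers the singular H-equation in the discretization used in [4, 19]:

$$G(u)_i=\Big(1-\frac1{2n}\sum_{j=1}^n\frac{\mu_iu_j}{\mu_i+\mu_j}\Big)^{-1},\qquad\mu_i=\frac{i-1/2}n.$$

Let $u^*$ be its positive solution, with mean $\bar u$. Multiplying out the denominator and averaging over $i$ gives $\bar u-1=\bar u^2/4$. So $\bar u=2$, and

$$\frac1{u_i^*}=\frac1{2n}\sum_j\frac{\mu_ju_j^*}{\mu_i+\mu_j}. \tag{4.2}$$

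For $\phi_i=\mu_iu_i^*$, it follows that

$$G(u^*+t\phi)_i=\frac{u_i^*}{1-t\mu_i}.$$

Hence $M\phi=\phi$, and $F''(u^*)[\phi,\phi]$ is a positive vector. The matrix $M$ has positive entries, so the Perron–Frobenius theorem shows that $u^*$ is a fold of the kind just described.

Depth one suffices. By (4.2), $u_i^*$ increases with $i$. Chebyshev's sum inequality and concavity of $\mu/(1+\mu)$ then give

$$\frac1{u_i^*}\ge\frac1n\sum_j\frac{\mu_j}{1+\mu_j}\ge1-\log2.$$

Thus $1\le u_i^*\le3.26$. Averaging $(u_i^*-1)(3.26-u_i^*)\ge0$ gives

$$\operatorname{tr}M=\frac1{4n}\sum_i(u_i^*)^2\le1.315.$$

The matrix $M$ is a positive diagonal matrix times a positive definite Cauchy matrix, so it is diagonalizable with positive eigenvalues. We may therefore take $q=0.315<1/3$, and (2.4) can be satisfied with $m=1$.

## 5. Conclusions.

For the singular problems in Assumption 2.1 with $p\ge3$, the best local rate that a span method can guarantee over the whole class is $\exp(-c\sqrt k)$. Restarted Anderson acceleration with fixed depth and bounded coefficients attains this rate when the problem is flat. Damped depth-one steps interleaved with Picard steps attain it without flatness, from a cone of initial errors. Picard iteration, which EDIIS can reproduce exactly, has in general only an algebraic rate on these problems.

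The results are local, and the admissible values of $\gamma$ and $\eta$ depend on the problem. They do not cover Anderson acceleration without a coefficient bound or restarts, nor reduced maps whose order varies with the direction.

## REFERENCES

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.

[2] M. Barré, A. Taylor, and A. d'Aspremont, *Convergence of constrained Anderson acceleration*, arXiv:2010.15482, 2020.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[4] X. Chen and C. T. Kelley, *Convergence of the EDIIS algorithm for nonlinear equations*, SIAM J. Sci. Comput., 41 (2019), pp. A365–A379.

[5] M. Chupin, M.-S. Dupuy, G. Legendre, and É. Séré, *Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 2785–2825.

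[6] M. Dallas and S. Pollock, *Newton-Anderson at singular points*, arXiv:2207.12334, 2022.

[7] D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, preprint, 2024.

[8] D. W. Decker and C. T. Kelley, *Broyden's method for a class of problems having singular Jacobian at the root*, SIAM J. Numer. Anal., 22 (1985), pp. 566–574.

[9] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, *A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)*, SIAM J. Numer. Anal., 58 (2020), pp. 788–810.

[10] X. Feng, M. P. Laiu, and T. Strohmer, *Convergence analysis of the alternating Anderson-Picard method for nonlinear fixed-point problems*, arXiv:2407.10472, 2024.

[11] C. W. Gear and I. G. Kevrekidis, *Projective methods for stiff differential equations: Problems with gaps in their eigenvalue spectrum*, SIAM J. Sci. Comput., 24 (2003), pp. 1091–1106.

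[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-step-little-step: Efficient gradient methods for objectives with multiple scales*, in Proceedings of the Conference on Learning Theory, 2022.

[13] K. N. Kudin, G. E. Scuseria, and E. Cancès, *A black-box self-consistent field convergence algorithm: One step closer*, J. Chem. Phys., 116 (2002), pp. 8255–8261.

[14] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073, 2026.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[16] S. Pollock and L. G. Rebholz, *Anderson acceleration for contractive and noncontractive operators*, IMA J. Numer. Anal., 41 (2021), pp. 2841–2872.

[17] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735, 2026.

[18] G. W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal., 15 (1978), pp. 993–996.

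[19] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

[20] J. Zhang, B. O'Donoghue, and S. Boyd, *Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations*, SIAM J. Optim., 30 (2020), pp. 3170–3197.
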